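\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\TSP}{\mathsf{TSP}}
\newcommand{\TSPD}{\mathsf{TSPD}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Limit Theorem for the\\
Traveling Salesman Problem with Drone in the Unit Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Hwang, and Kwon proved that the optimal makespan of the Traveling Salesman Problem with Drone (TSPD) on the first $n$ points of an independent uniform sequence in the unit square, divided by $\sqrt n$, converges almost surely to a constant. We give a short, self-contained proof. It rests on one inequality: tours of $k$ disjoint customer sets in the square can be merged at extra cost $O(\sqrt k)$. A variant of Steele's second-moment argument derives the limit from this inequality, with no estimate for the deletion of customers and no appeal to a limit theorem for Euclidean functionals. The truck and drone metrics may be any two norms, so the assumption that the drone is at least as fast as the truck is not needed.
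\end{abstract}

\section{Introduction}

The square-root law for random routing problems goes back to \citet{bhh}, whose theorem has the following planar, uniform case.

\begin{theorem}[BHH]
Let $X_1,X_2,\ldots$ be independent and uniform on $[0,1]^2$, and write $\TSP(\cdot)$ for the length of a shortest tour. Then $\TSP(\{X_1,\ldots,X_n\})/\sqrt n$ converges almost surely to a positive constant.
\end{theorem}

In the Traveling Salesman Problem with Drone (TSPD), a drone may leave the truck at one customer, serve a second, and rejoin the truck at a third \citep{murray,agatz}. \citet[Theorem~3]{lee} showed that the optimal makespan also has an almost sure limit after division by $\sqrt n$, when travel times are given by two norms and the drone norm is at most the truck norm. This paper gives a simpler proof of their theorem.

The obstacle is that the TSPD is not monotone. Deleting a customer removes a possible meeting point and can increase the makespan, so the theorem of \citet{steele} on monotone subadditive functionals does not apply. The usual substitutes for monotonicity still bound the cost of deleting points. Examples are the smoothness condition of \citet{rhee} and \citet{yukich} and the near monotonicity stated by \citet{frieze}. The proof of \citet{lee}, the only earlier one we know, takes this route. It glues two tours by a case analysis that creates in each a leg on which the vehicles travel together. It then proves smoothness by deleting customers, repairing the affected drone operations, and reconnecting the remaining pieces. Finally, it invokes Rhee's theorem.

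We simplify both the geometry and the probability. First, we merge any number of tours by moving one endpoint in each. This is the cycle-patching operation of \citet{gilmore} and \citet{karp}, and it treats all truck--drone operations alike. Second, we show that deletion need not be studied at all. Our probabilistic argument follows the plan of \citet{steele}: Poissonize, sum the variances along geometric sequences, and interpolate. The variance step goes back to Kesten and Hammersley \citep[see][]{hammersley}. What we add is the observation that this plan works equally well with an upper bound on the cost of \emph{inserting} points, and such a bound is a special case of patching. The result, Theorem~\ref{thm_tspd}, is the limit theorem of \citet{lee} for an arbitrary pair of norms. Its proof uses only basic probability, and none of the results cited above.

Section~\ref{sec_prelim} derives the limit from a patching inequality, Section~\ref{sec_tspd} proves that inequality for the TSPD, and Section~\ref{sec_conclusion} comments on the scope of the argument.

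\paragraph{Notation.}
The sequence $X_1,X_2,\ldots$ is always independent and uniform on $[0,1]^2$; we discard the null event that two of its terms coincide. The symbols $\Xc$ and $\Xc_i$ stand for finite subsets of $\Rb^2$. Truck and drone travel times are measured by norms $\|\cdot\|_T$ and $\|\cdot\|_D$, and $\kappa$ is a constant such that
\[
  \max\{\|p\|_T,\|p\|_D\}\le\kappa\|p\|_2\qquad\text{for all }p\in\Rb^2.
\]

\section{Preliminaries}\label{sec_prelim}

This section proves two facts that do not involve the drone: a limit theorem for functionals that can be patched, and a classical bound on tour lengths.

\subsection{The Existence of the Limit}

\begin{assumption}\label{assumption}
The functional $\Lc$ maps finite subsets of $\Rb^2$ measurably to $[0,\infty)$ and has the following properties.
\begin{description}
\item[\normalfont (A0)] $\Lc(\Xc)=0$ whenever $|\Xc|\le1$.
\item[\normalfont (A1) \emph{Scaling and Translation.}] $\Lc(\lambda\Xc+x)=\lambda\Lc(\Xc)$ for all $\lambda>0$ and $x\in\Rb^2$.
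\item[\normalfont (P) \emph{Patching.}] There is a constant $C>0$ such that, for all $k\ge1$ and all pairwise disjoint, possibly empty, finite sets $\Xc_1,\ldots,\Xc_k\subset[0,1]^2$,
\[
  \Lc(\Xc_1\cup\cdots\cup\Xc_k)\le\sum_{i=1}^k\Lc(\Xc_i)+C\sqrt k.
\]
\end{description}
\end{assumption}

The case $k=2$ of (P) is commonly called simple subadditivity. A related $k$-part condition for bipartite functionals is used, together with a two-sided regularity condition, by \citet{barthe}.

Put $L_n=\Lc(\{X_1,\ldots,X_n\})$ and $L_0=0$. Applying (P) to $\{X_1,\ldots,X_n\}$ and the singletons $\{X_{n+1}\},\ldots,\{X_{n'}\}$ gives the insertion bound
\begin{equation}\label{eq_insert}
  L_{n'}\le L_n+C\sqrt{n'-n+1}\qquad(0\le n\le n').
\end{equation}

\begin{theorem}\label{thm_general}
Under Assumption~\ref{assumption}, $L_n/\sqrt n$ converges almost surely to a finite constant $\beta$.
\end{theorem}

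\subsection{Poissonization}

Let $(N(s))_{s\ge0}$ be a Poisson counting process of rate one, independent of the $X_i$. Then $\{X_1,\ldots,X_{N(s)}\}$ is a Poisson point process of intensity $s$ on the unit square. For $t>0$, define
\[
  Y(t)=\frac{L_{N(t^2)}+2C}{t},\qquad \mu(t)=\Eb[Y(t)].
\]
The variable $Y(t)$ is nonnegative, and it has a finite second moment by \eqref{eq_insert} with $n=0$. The term $2C$ is there to absorb the cost of patching.

\begin{lemma}\label{lem_average}
Under Assumption~\ref{assumption}, for every $t>0$ and every integer $m\ge2$, the variable $Y(mt)$ is almost surely at most an average of $m^2$ independent copies of $Y(t)$.
\end{lemma}

\begin{proof}
Cut the unit square into $m^2$ cells of side $1/m$, and magnify each cell to a unit square. The points $X_1,\ldots,X_{N(m^2t^2)}$ then become $m^2$ independent Poisson processes of intensity $t^2$. The values $L^{(1)},\ldots,L^{(m^2)}$ of $\Lc$ on these processes are independent copies of $L_{N(t^2)}$. By (P), (A1), and $m+2\le2m$,
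\[
  L_{N(m^2t^2)}+2C\le\frac1m\sum_{i=1}^{m^2}L^{(i)}+Cm+2C\le\frac1m\sum_{i=1}^{m^2}\bigl(L^{(i)}+2C\bigr).
\]
Divide by $mt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_general}]
Set $\beta=\inf_{t>0}\mu(t)$.

\medskip\noindent\emph{Means.}
Fix $t>0$. For $u\ge2t$, let $m=\lfloor u/t\rfloor$, so that $0\le u^2-m^2t^2\le2tu$. By \eqref{eq_insert}, Jensen's inequality, and Lemma~\ref{lem_average},
\[
  u\,\mu(u)\le mt\,\mu(mt)+C\sqrt{2tu+1}\le u\,\mu(t)+C\sqrt{2tu+1}.
\]
Thus $\limsup_{u\to\infty}\mu(u)\le\mu(t)$ for every $t$, and so $\mu(u)\to\beta$.

\medskip\noindent\emph{Variances.}
Squaring the inequality of Lemma~\ref{lem_average} with $m=2$ gives
\[
  \Eb[Y(2t)^2]\le\mu(t)^2+\tfrac14\Var Y(t)=\Eb[Y(t)^2]-\tfrac34\Var Y(t).
\]
Fix an integer $q\ge1$ and put $t_j=2^{j/q}$. Since $2t_j=t_{j+q}$, these inequalities telescope:
\[
  \frac34\sum_{j=0}^\infty\Var Y(t_j)\le\sum_{j=0}^{q-1}\Eb[Y(t_j)^2]<\infty.
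\]
The series $\sum_j(Y(t_j)-\mu(t_j))^2$ therefore has finite mean, so $Y(t_j)\to\beta$ almost surely. Let $n_j=N(t_j^2)$. The strong law of large numbers gives $n_j/t_j^2\to1$, and hence, almost surely,
\begin{equation}\label{eq_subsequence}
  \frac{L_{n_j}}{\sqrt{n_j}}\to\beta
  \qquad\text{and}\qquad
  \frac{n_{j+1}}{n_j}\to4^{1/q}.
\end{equation}

\medskip\noindent\emph{Interpolation.}
Suppose that $1\le n_j\le n<n_{j+1}$. Apply \eqref{eq_insert} once from $n$ to $n_{j+1}$ and once from $n_j$ to $n$. With $\delta_j=C\sqrt{(n_{j+1}-n_j+1)/n_j}$, this yields
\[
  \frac{L_{n_{j+1}}}{\sqrt{n_{j+1}}}-\delta_j\le\frac{L_n}{\sqrt n}\le\frac{L_{n_j}}{\sqrt{n_j}}+\delta_j.
\]
By \eqref{eq_subsequence}, $\limsup_{n\to\infty}|L_n/\sqrt n-\beta|\le C\sqrt{4^{1/q}-1}$ almost surely. Let $q\to\infty$ through the integers.
\end{proof}

\subsection{A Worst-Case Upper Bound}

We need the following weak form of the bound of \citet{few}.

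\begin{lemma}\label{lem_few}
Any $k\ge1$ points of $[0,1]^2$ have an ordering $a_1,\ldots,a_k$ such that, with $a_{k+1}=a_1$,
\[
  \sum_{i=1}^k\|a_{i+1}-a_i\|_2\le5\sqrt k.
\]
\end{lemma}

\begin{proof}
Cut the square into $m^2$ cells of side $1/m$, where $m=\lceil\sqrt k\rceil$. A closed walk that snakes through the cell centers row by row has length at most $m+\sqrt2$. Visit each point by a round trip of length at most $\sqrt2/m$ from the center of its cell. The total length is at most $m+\sqrt2+\sqrt2\,k/m\le5\sqrt k$. List the points in the order of these trips and use the triangle inequality.
\end{proof}

\section{The TSPD Case}\label{sec_tspd}

We now recall the model of \citet{lee} and check that it satisfies Assumption~\ref{assumption}.

\subsection{The TSPD Defined}

\begin{definition}
A \emph{ring} consists of a start node $s$, an end node $e\ne s$, a possibly empty list of \emph{truck nodes} $u_1,\ldots,u_p$, and at most one \emph{drone node} $w$. Its truck time is the $\|\cdot\|_T$-length of the path $s,u_1,\ldots,u_p,e$. Its drone time is $\|s-w\|_D+\|w-e\|_D$, or zero if there is no drone node. Its cost is the larger of the two times.
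\end{definition}

A \emph{tour} of $\Xc$ is a cyclic sequence of rings with nodes in $\Xc$ such that each ring ends where the next one starts, and each point of $\Xc$ occurs exactly once as a start node, truck node, or drone node. The start nodes are the \emph{combined nodes} of \citet{lee}, at which the vehicles meet. The cost of a tour, or makespan, is the sum of the costs of its rings.

For $|\Xc|\ge2$, let $\TSPD(\Xc)$ be the least cost of a tour of $\Xc$. In particular, $\TSPD(\{x,y\})=2\|x-y\|_T$. For $|\Xc|\le1$, set $\TSPD(\Xc)=0$.

\subsection{The Existence of the Limit}

We use a single property of rings. Moving the end node from $e$ to $e'$ changes only the last leg of each vehicle. By the triangle inequality, each of the two times grows by at most $\kappa\|e'-e\|_2$, and so does their maximum:
\begin{equation}\label{eq_move}
  \text{new cost}\le\text{old cost}+\kappa\|e'-e\|_2.
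\end{equation}

\begin{theorem}\label{thm_tspd}
Let $\|\cdot\|_T$ and $\|\cdot\|_D$ be any norms on $\Rb^2$, and let $X_1,X_2,\ldots$ be independent and uniform on $[0,1]^2$. There is a finite constant $\beta_\TSPD$, depending only on the two norms, such that almost surely
\[
  \lim_{n\to\infty}\frac{\TSPD(\{X_1,\ldots,X_n\})}{\sqrt n}=\beta_\TSPD.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm_general}, it is enough to verify Assumption~\ref{assumption}. Property (A0) is part of the definition. On $n\ge2$ distinct points, $\TSPD$ is the minimum of finitely many tour costs, each of which is nonnegative, continuous, positively homogeneous, and translation invariant. This gives measurability and (A1).

We prove (P) with $C=5\kappa$. Empty sets may be dropped and a single set needs no patching, so let $k\ge2$ and let every $\Xc_i$ be nonempty. Take an optimal tour of each $\Xc_i$ and choose one of its start nodes $a_i$. If $\Xc_i=\{a_i\}$ is a singleton, use instead a temporary ring from $a_i$ to itself, with no other nodes and cost zero; \eqref{eq_move} holds for it as well. Renumber the sets so that $a_1,\ldots,a_k$ are ordered as in Lemma~\ref{lem_few}, and put $a_{k+1}=a_1$.

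Read the $i$th tour as a chain of rings from $a_i$ back to $a_i$, and move the end node of its last ring to $a_{i+1}$. The $k$ chains now join into one cycle. Each altered ring starts in one set and ends in another, so its endpoints are distinct. No start node, truck node, or drone node has changed. The cycle is therefore a tour of $\Xc_1\cup\cdots\cup\Xc_k$, and \eqref{eq_move} gives
\[
  \TSPD(\Xc_1\cup\cdots\cup\Xc_k)-\sum_{i=1}^k\TSPD(\Xc_i)
  \le\kappa\sum_{i=1}^k\|a_{i+1}-a_i\|_2\le5\kappa\sqrt k.\qedhere
\]
\end{proof}

Applied to singletons, (P) shows that the ratio in Theorem~\ref{thm_tspd} lies in $[0,5\kappa]$. Its expectation thus converges to $\beta_\TSPD$ as well.

\subsection{The Speed-Scaled Euclidean and Mixed Models}

\citet{lee} single out two models with drone norm $\|\cdot\|_2/\alpha$, where $\alpha\ge1$ is the relative speed of the drone. The truck norm is $\|\cdot\|_2$ in one and $\|\cdot\|_1$ in the other. Theorem~\ref{thm_tspd} covers both for every $\alpha>0$, with $\kappa=\max\{1,1/\alpha\}$ and $\kappa=\max\{\sqrt2,1/\alpha\}$, respectively.

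\section{Concluding Remarks}\label{sec_conclusion}

The limit theorem for the TSPD with uniform customers follows from one patching inequality, used in two ways. For the cells of a grid it compares different scales, and for singletons it compares nearby sample sizes. No customer is ever removed from a tour, so the failure of monotonicity causes no difficulty. The proof also identifies the constant as
\[
  \beta_\TSPD=\inf_{t>0}\frac{\Eb[\TSPD(\{X_1,\ldots,X_{N(t^2)}\})]+10\kappa}{t}.
\]

We have not revisited the explicit upper and lower bounds on $\beta_\TSPD$ in \citet{lee}, which are separate results. Our conclusion, like the one they state, is almost sure convergence. The framework of \citet{rhee} also yields complete convergence, which the argument given here does not establish.

\begin{thebibliography}{99}

\bibitem[Agatz et~al.(2018)]{agatz}
Agatz, N., Bouman, P. and Schmidt, M. (2018). Optimization approaches for the traveling salesman problem with drone. \emph{Transportation Science} 52, 965--981.

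\bibitem[Barthe and Bordenave(2013)]{barthe}
Barthe, F. and Bordenave, C. (2013). Combinatorial optimization over two random point sets. In \emph{S\'eminaire de Probabilit\'es XLV}, Springer. arXiv:1103.2734.

\bibitem[Beardwood et~al.(1959)]{bhh}
Beardwood, J., Halton, J.~H. and Hammersley, J.~M. (1959). The shortest path through many points. \emph{Proceedings of the Cambridge Philosophical Society} 55, 299--327.

\bibitem[Few(1955)]{few}
Few, L. (1955). The shortest path and the shortest road through $n$ points. \emph{Mathematika} 2, 141--144.

\bibitem[Frieze and Pegden(2017)]{frieze}
Frieze, A. and Pegden, W. (2017). Separating subadditive Euclidean functionals. \emph{Random Structures \& Algorithms} 51. arXiv:1501.01944.

\bibitem[Gilmore and Gomory(1964)]{gilmore}
Gilmore, P.~C. and Gomory, R.~E. (1964). Sequencing a one state-variable machine: A solvable case of the traveling salesman problem. \emph{Operations Research} 12, 655--679.

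\bibitem[Hammersley(1974)]{hammersley}
Hammersley, J.~M. (1974). Postulates for subadditive processes. \emph{The Annals of Probability} 2, 652--680.

\bibitem[Karp(1979)]{karp}
Karp, R.~M. (1979). A patching algorithm for the nonsymmetric traveling-salesman problem. \emph{SIAM Journal on Computing} 8, 561--573.

\bibitem[Lee et~al.(2026)]{lee}
Lee, J.~H., Hwang, T. and Kwon, C. (2026). Asymptotic bounds for the traveling salesman problem with drone. arXiv:2603.00328, version dated August 4, 2026.

\bibitem[Murray and Chu(2015)]{murray}
Murray, C.~C. and Chu, A.~G. (2015). The flying sidekick traveling salesman problem: Optimization of drone-assisted parcel delivery. \emph{Transportation Research Part C} 54, 86--109.

\bibitem[Rhee(1993)]{rhee}
Rhee, W.~T. (1993). A matching problem and subadditive Euclidean functionals. \emph{The Annals of Applied Probability} 3, 794--801.

\bibitem[Steele(1981)]{steele}
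Steele, J.~M. (1981). Subadditive Euclidean functionals and nonlinear growth in geometric probability. \emph{The Annals of Probability} 9, 365--376.

\bibitem[Yukich(1998)]{yukich}
Yukich, J.~E. (1998). \emph{Probability Theory of Classical Euclidean Optimization Problems}. Lecture Notes in Mathematics 1675, Springer.

\end{thebibliography}
\end{document}
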